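# DATA-DRIVEN VERIFICATION OF HIDDEN-STATE SAFETY IN POMDPS: CLASSIFYING REGULAR SPECIFICATIONS UNDER NOISY AND LOSSY SENSORS

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many trajectories are needed to certify a regular specification on the *hidden* states of an unknown POMDP under a fixed finite-state controller. The number of states is unknown. The data come from a known memoryless sensor that is not fed back to the controller and is either lossy (it erases labels) or noisy (it corrupts them through a positive, invertible channel). For a fixed specification and margin, we classify the growth of the sample complexity with the horizon $T$ into four decidable types. Specifications that inspect only the ends of a run cost $O(1)$ trajectories. All others definable in two-variable logic cost $O(1)$ under loss and $\exp(\Theta(T^{1/3}))$ under noise. The remaining first-order specifications have stretched-exponential cost, with an exponent that we bracket in $[1/3,1/2]$ under loss and $[2/5,1/2]$ under noise. The worst exponent over linear temporal logic is exactly $1/2$. Every other specification costs $\exp(\Theta(T))$. Both logics include local and modular predicates, and the lower bounds hold along an arithmetic progression of horizons. If the hidden chain has a known mixing time $\tau$, then $T^{O(\tau)}$ samples suffice for every regular specification, without a rank or conditioning assumption. For independent trajectories, the linear dependence of this exponent on $\tau$ is optimal in general.

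## 1 Introduction

A safety requirement for a partially observable system usually concerns what the system does, while the available data record what a sensor reports. Anonymous (2026) showed that safety certificates for an unknown partially observable Markov decision process (POMDP) are PAC learnable when the specification is a deterministic finite automaton (DFA) reading the *observations*. In that setting a full-length trajectory reveals whether it satisfies the specification. When the DFA reads the hidden states, this is no longer so. Over a long horizon almost every record contains sensor errors, and one error can reverse the verdict.

We study this second problem. Its difficulty turns out to be governed by the logic needed to express the specification.

**Related work: Verification from data and under partial observability.** Statistical model checking (Younes & Simmons, 2002; Hérault et al., 2004) needs no model, but must evaluate the property on each run. Monitors for incompletely observed runs rely on a hidden Markov model of the system (Stoller et al., 2011; van der Maas & Junges, 2025). Spectral methods learn a model, with guarantees that depend on the rank and smallest singular value of a Hankel matrix (Hsu et al., 2012; Anonymous, 2026). We assume a calibrated sensor and, in our main theorem, nothing about the dynamics.

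**Related work: Population recovery.** The closest results concern estimating the probability of a *single word* from corrupted samples (Dvir et al., 2012). This is the specification "no unsafe label ever occurs". Under erasures its cost is independent of the length (Moitra & Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). Under bit flips it is $\exp(\Theta(T^{1/3}))$ (De et al., 2017; Polyanskiy et al., 2017). We take from these works the idea of analytically continuing a generating function. We find exactly which regular languages share these rates, and bound the cost of all the others.

**Related work: Complexity classifications of regular languages.** Regular languages have been classified algebraically by communication complexity (Tesson & Thérien, 2005) and by quantum query complexity (Aaronson et al., 2019). We follow their approach, and one of our upper bounds uses the algorithm of Aaronson et al. Our classification is finer than their trichotomy, because their middle class splits in two.

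**Summary of the contributions of the paper.** For known sensors outside the feedback loop, we give: **(1)** a four-way classification of all regular specifications by sample complexity; **(2)** the exact worst-case exponent $1/2$ for linear temporal logic (LTL); **(3)** polynomial sample complexity for every regular specification when the mixing time is known and bounded.

Section 2 sets up the problem, Section 3 gives the results, and Section 4 discusses their limits. The appendices contain the supporting proofs.

## 2 Problem Formulation

### 2.1 Notation

Random variables are bold. For a signed measure, $\|\cdot\|_1$ is the sum of the absolute values of its masses. The positive constants $c,C$ may change from line to line. They depend only on the specification and the sensor unless stated otherwise.

### 2.2 POMDP under a Finite-State Controller

A POMDP and a finite-state controller induce a Markov chain $\{\mathbf Q_t\}_{t\ge0}$ on the finite product $\mathcal Q$ of their state spaces. Each state carries a label from a finite alphabet $\Sigma$, and $\mathbf X_t$ is the label of $\mathbf Q_t$. We call this labelled chain a *system*. Every finite labelled Markov chain arises in this way. Its state space, kernel and initial law are unknown.

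A *sensor* is a known stochastic matrix $W$ from $\Sigma$ to a finite set $\mathcal Y$. Given the whole hidden path, the readings $\mathbf Y_t$ are independent with laws $W(\mathbf X_t,\cdot)$. We consider two kinds.

- A **lossy** sensor reports the label with probability $\rho\in(0,1)$, and "?" otherwise.
- A **noisy** sensor has positive entries and linearly independent rows.

A noisy sensor can be simulated by post-processing a lossy one with $1-\rho=\min_{x,y}W(x,y)$. Both kinds have a right inverse $R$ whose rows sum to one. Indeed, if $WR_0=I$ and $\pi$ is a probability vector, take $R=R_0+(\mathbf 1-R_0\mathbf 1)\pi^\top$. Put $\kappa:=\max_y\|R(y,\cdot)\|_1$.

*Remark 2.1.* The controller may use its own observations, but not the readings $\mathbf Y_t$. Without this restriction the problem can be unidentifiable. Let $\mathbf X_1$ be uniform, and let the controller pass $\mathbf Y_1$ to the plant. One plant sets $\mathbf X_2=\mathbf X_1$. Another draws $\mathbf X_2$ from the conditional law of $\mathbf X_1$ given $\mathbf Y_1$. They give the same law of $\mathbf Y_{1:2}$ and different values of $\mathbb P(\mathbf X_1=\mathbf X_2)$.

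### 2.3 Finite-Horizon Safety Specification

The specification is a language $\mathcal L\subseteq\Sigma^*$ recognized by a DFA with $D$ states. For a horizon $T\ge3$, let
$$p_T:=\mathbb P(\mathbf X_{1:T}\in\mathcal L).$$

Let $h$ be the syntactic morphism of $\mathcal L$. Thus $h(w)=h(w')$ exactly when $uwu'\in\mathcal L\Leftrightarrow uw'u'\in\mathcal L$ for all $u,u'$. Let $s\ge1$ be least with $h(\Sigma^s)=h(\Sigma^{2s})$. The finite semigroup $S:=h(\Sigma^s)$ is the *stable semigroup*. We call a word of length $s$ a *block*, and $h(w)$ the *value* of $w$. The *local monoids* of $S$ are the sets $eSe$ with $e=e^2\in S$. The semigroup is *aperiodic* if it contains no nontrivial group, or equivalently if $v^{|S|}=v^{|S|+1}$ for all $v\in S$.

**Definition 2.2 (Types).** An *obstruction* is a pair $a,b$ in one local monoid with $aba=a\ne a^2$. The specification has

- **type 0** if all local monoids are trivial;
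- **type I** if it is not of type 0 and has no obstruction;
- **type II** if it has an obstruction and $S$ is aperiodic;
- **type III** if $S$ is not aperiodic.

A nontrivial group contains an obstruction $(a,a^{-1})$. So each specification has exactly one type, and the type is computable from the DFA.

Types 0 and I together form two-variable first-order logic with local and modular predicates, $\mathrm{FO}^2[<,+1,\mathrm{MOD}]$ (Thérien & Wilke, 1998; Dartois & Paperman, 2014, Theorem 7). Types 0, I and II form $\mathrm{FO}[<,\mathrm{MOD}]$ (Barrington et al., 1992), which contains LTL on finite words. Here are some examples.

- Invariance, reach-avoid and response within a fixed deadline have type at most I.
- $\mathcal L_{\rm ack}\subseteq\{\mathtt a,\mathtt b,\mathtt c\}^*$ requires an acknowledgement $\mathtt b$ between any two requests $\mathtt a$. It has type II.
- $\mathcal L_{\#}\subseteq\{\mathtt a,\mathtt b,\mathtt c,\#\}^*$ requires a factor in $\mathtt{ac}^*\mathtt a$ between any two consecutive symbols $\#$. It also has type II.
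- "The number of ones is even" has type III.

Both $\mathcal L_{\rm ack}$ and $\mathcal L_\#$ are star-free, hence definable in LTL.

### 2.4 Data-Driven Verification Problem

Fix a risk tolerance $\delta_{\rm unsafe}\in(0,1)$, a margin $\Delta\in(0,\delta_{\rm unsafe})$ and an error probability $\delta\in(0,1/4]$.

**Definition 2.3 (Safety certificate).** A certificate is a possibly randomized map $\Gamma_N$ from $N$ independent copies of $\mathbf Y_{1:T}$ to $\{0,1\}$ such that, for every system,

1. $p_T<1-\delta_{\rm unsafe}$ implies $\mathbb P(\Gamma_N=1)\le\delta$;
2. $p_T\ge1-\delta_{\rm unsafe}+\Delta$ implies $\mathbb P(\Gamma_N=0)\le\delta$.

Let $m_{\rm cert}(T)$ be the least $N\ge1$ for which a certificate exists.

Our second theorem requires these conditions only for systems that satisfy the following assumption.

**Assumption 2.4 (Mixing).** For a known integer $\tau\ge1$, running the hidden chain for $\tau$ steps at least halves the $\ell_1$ distance between any two laws on $\mathcal Q$.

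This is the geometric mixing condition of Anonymous (2026), expressed by one parameter.

## 3 Main Result

**Theorem 3.1 (Classification).** *Fix $\mathcal L$, the sensor, $\delta_{\rm unsafe}$, $\Delta$ and $\delta$, and let constants depend on them. Then $\ln m_{\rm cert}(T)$ satisfies the following bounds.*

| Type | Lossy sensor | Noisy sensor |
|---|---|---|
| 0 | $O(1)$ | $O(1)$ |
| I | $O(1)$ | $\Theta(T^{1/3})$ |
| II | $\Omega((T/\ln T)^{1/3})$ and $O(\sqrt T\ln^CT)$ | $\Omega(T^{2/5})$ and $O(\sqrt T\ln^CT)$ |
| III | $\Theta(T)$ | $\Theta(T)$ |

*Moreover, $\ln m_{\rm cert}(T)=\Omega(\sqrt T/\ln^2T)$ in each of these cases:*

- *$\mathcal L=\mathcal L_\#$, with either kind of sensor;*
- *the sensor is noisy, and $\mathcal L$ has type II and an obstruction with $b^2=b$, as $\mathcal L_{\rm ack}$ does.*

*The upper bounds hold for all $T$. The lower bounds hold for all large $T$ in some residue class modulo $s$, already for systems with $T^{O(1)}$ states.*

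In particular, there is no intermediate polynomial regime. The cost of a regular specification is either bounded or at least stretched exponential along a progression of horizons. Mixing changes this.

**Theorem 3.2 (Mixing systems).** *Suppose Assumption 2.4 holds and the sensor is lossy or noisy.*

*(a) Every regular specification has a certificate using $N\le(T/\Delta)^{C\tau}\ln(1/\delta)$ trajectories of length at most $C\tau\ln(T/\Delta)$. For types 0 and I, the exponent improves to $C\tau^{1/3}$. For a stationary system, one may instead use windows of a single trajectory, separated by $O(\tau\ln(N/\delta))$ steps.*

*(b) For the parity specification with $\delta_{\rm unsafe}=0.3$, $\Delta=0.1$, $\tau\ge2$ and $T\ge C\tau$, every certificate needs at least $(T/\tau)^{c\tau}/(2T)$ independent trajectories of length $T$.*

The constants in Theorem 3.2 do not depend on the number of hidden states.

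### 3.1 Estimating $p_T$

Let $B_t(\varepsilon)$ be the least $B$ for which some $g:\mathcal Y^t\to[-B,B]$ satisfies
$$\big|\mathbb E[g(\mathbf Y_{1:t})\mid\mathbf X_{1:t}=x]-\mathbf 1_{\mathcal L}(x)\big|\le\varepsilon\qquad\text{for all }x\in\Sigma^t.\tag{1}$$
We may let $g$ use auxiliary randomness, since this can be averaged out.

**Proposition 3.3.** *Let $t\ge3$ and $0<\varepsilon\le1/2$.*

*(a) Always $B_t(\varepsilon)\le\kappa^t$. For type 0, $B_t(\varepsilon)\le C$.*

*(b) For type I and a lossy sensor, $B_t(\varepsilon)\le\varepsilon^{-C}$.*

*(c) For type I and a noisy sensor, $\ln B_t(\varepsilon)\le Ct^{1/3}\ln^{2/3}(1/\varepsilon)$.*

*(d) For type II, $\ln B_t(\varepsilon)\le C\sqrt t\,(\ln t)^C\ln(1/\varepsilon)$.*

The proof is in Appendix A. For type I, membership is decided by finitely many searches for the next or previous occurrence of a local pattern. We let the searches skip occurrences, at a weight $z$ per skipped position. The resulting polynomial in $z$ gives the verdict at $z=0$, obeys a bound independent of $t$ inside the unit disc, and can be estimated on a set away from $0$.

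### 3.2 Indistinguishable Systems

**Proposition 3.4.** *Fix $\gamma\in(0,1/2)$. For all large $T$ in some residue class modulo $s$, there are two systems with $T^{O(1)}$ states, one with $p_T\ge1-\gamma$ and one with $p_T\le\gamma$, whose laws of $\mathbf Y_{1:T}$ are within $e^{-c\beta(T)}$ in $\ell_1$. Here $c$ may depend on $\gamma$, and $\beta(T)$ is:*

1. *$T^{1/3}$ for type I and a noisy sensor;*
2. *$(T/\ln T)^{1/3}$ for type II and a lossy sensor;*
3. *$T^{2/5}$ for type II and a noisy sensor;*
4. *$\sqrt T/\ln^{3/2}T$ for type II with an obstruction satisfying $b^2=b$, and a noisy sensor;*
5. *$\sqrt T/\ln^2T$ for $\mathcal L_\#$ and either sensor;*
6. *$T$ for type III and either sensor.*

The proof is in Appendix B. An obstruction yields a short word that changes the verdict and is hard to detect. We plant a random number of copies, using two laws for that number which share many moments.

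### 3.3 Extrapolating $p_T$ under Mixing

**Proposition 3.5.** *Put $\varepsilon:=\Delta(3T)^{-2D}/8$. There is a set $\mathcal T$ of at most $2D$ integers between $3$ and $\min\{T,C\tau\ln(T/\Delta)\}$ with the following property. If two systems satisfy Assumption 2.4 and $|p_t-p'_t|\le2\varepsilon$ for all $t\in\mathcal T$, then $|p_T-p'_T|<\Delta$.*

The proof is in Appendix C. It shows that high powers of the kernel of the system–DFA product are exponentially close to rank $D$, however large $\mathcal Q$ is.

### 3.4 Proofs of the Theorems: Construction of $\Gamma_N$

*Proof of Theorem 3.1.* Take $g$ as in (1), with $t=T$ and $\varepsilon=\Delta/4$. Let $\widehat{\mathbf p}_T$ be its average over the data, and set
$$\Gamma_N=1\iff\widehat{\mathbf p}_T\ge1-\delta_{\rm unsafe}+\Delta/2 .$$
By Hoeffding's inequality this is a certificate once $N\ge32B_T(\Delta/4)^2\Delta^{-2}\ln(1/\delta)$. Proposition 3.3 gives the upper bounds.

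For the lower bounds, apply Proposition 3.4 with $\gamma<\min\{1-\delta_{\rm unsafe},\,\delta_{\rm unsafe}-\Delta\}$. A certificate distinguishes the two systems with advantage at least $1-2\delta\ge1/2$. The total variation distance between their datasets is at most $Ne^{-c\beta(T)}/2$. Hence $N\ge e^{c\beta(T)}$. □

*Proof of Theorem 3.2.* Take $\varepsilon$ and $\mathcal T$ from Proposition 3.5. By Hoeffding's inequality, we can estimate all $p_t$, $t\in\mathcal T$, to within $\varepsilon$ with probability $1-\delta/2$, using
$$N\le C\varepsilon^{-2}\ln(1/\delta)\,\big(1+\max_{t\in\mathcal T}B_t(\varepsilon/2)\big)^2$$
trajectories. Since $t\le C\tau\ln(T/\Delta)$ and $\ln(1/\varepsilon)\le C\ln(T/\Delta)$, Proposition 3.3(a)–(c) gives the stated values of $N$.

Output 1 exactly when some system that satisfies Assumption 2.4 and has $p'_T\ge1-\delta_{\rm unsafe}+\Delta$ matches all the estimates to within $\varepsilon$. Suppose the estimates are accurate. If $p_T\ge1-\delta_{\rm unsafe}+\Delta$, the true system is such a match. Conversely, any match forces $p_T>1-\delta_{\rm unsafe}$, by Proposition 3.5.

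For a stationary system, windows separated by $\tau\lceil\log_2(2N/\delta)\rceil$ steps are jointly within $\delta/2$ in total variation of independent windows. This proves (a). Part (b) is proved in Appendix C.3. □

## 4 Discussion and conclusions

The results have three consequences for verification. 1) Missing labels can be far cheaper than wrong ones. Under loss, every type I specification is certified by $(2/\Delta)^C\ln(1/\delta)$ trajectories at every horizon. Under noise, none has bounded cost. 2) The size of the DFA is a poor guide to difficulty. Invariance and parity both have two states, and their exponents under noise are $1/3$ and $1$. 3) A known mixing time gives polynomial bounds without any assumption on the Hankel matrix.

The classification is not sharp everywhere. Within type II, we determine the exponent only in the two cases listed in Theorem 3.1. The endpoints $1/3$ and $2/5$ are lower bounds, and we do not know whether they are attained. The lower bounds use state spaces that grow with $T$, so they do not apply when the system has a known, fixed size. Finally, we count samples only. We make no claim about running time or about how the constants grow with the specification.

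## AI use statement

This paper, including its proofs, was produced by an AI model. The proofs have not been machine-checked.

## A Error Analysis: Proof of Proposition 3.3

### A.1 Exact Inversion: Part (a)

The function $g=R^{\otimes t}\mathbf 1_{\mathcal L}$ satisfies (1) with zero bias. The rows of $R$ sum to one, so $|g|\le\kappa^j$ if membership depends on only $j$ positions.

For type 0, $j$ is bounded. In any finite semigroup, a product of $|S|$ elements can be written as $ueu'$ with $e$ idempotent. When all local monoids are trivial, idempotents $e,f$ satisfy $ewf=ew(fef)=(ewfe)f=ef$ for every $w\in S$. So the value of a long product depends only on its first and last $|S|$ factors. □

### A.2 A Generating Polynomial for Type I

For $x\in\Sigma^t$, define the *window word* $\bar x$ by $\bar x_j=(j\bmod s,\ x_j\cdots x_{j+k-1})$, with blanks beyond position $t$. A *ranker* is a nonempty sequence of instructions "move to the next $a$" or "move to the previous $a$". It starts at $0$ or $t+1$, according to its first direction. Its result on a word is the position reached, or $\bot$ if some search fails.

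We use two published facts.

- A type I language is definable in $\mathrm{FO}^2[<,+1,\mathrm{MOD}]$ with modulus $s$ (Dartois & Paperman, 2014, Theorem 7). The local predicates test letters at bounded offsets. So for some constant $k$, membership of $x$ is expressed by an $\mathrm{FO}^2[<]$ sentence about $\bar x$.
- The truth of an $\mathrm{FO}^2[<]$ sentence of quantifier depth $n_0$ is determined by the results of the rankers of length at most $n_0$ (Weis & Immerman, 2009, Theorem 3.8).

Let $n$ be the number of these rankers. A *pattern* $\pi$ is the list of their results on $\bar x$, for some $x\in\mathcal L\cap\Sigma^t$. There are at most $(t+1)^n$ patterns.

Consider a ranker whose last instruction searches for $a$ and whose earlier instructions succeed according to $\pi$. If its result is a position, $\pi$ *marks* that position with $a$ and *forbids* $a$ at the positions passed over in the last search. If its result is $\bot$, then $\pi$ forbids $a$ in the whole range of that search.

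For a word $w$ of length $t$ over the window letters and "?", let $I_\pi(w)\in\{0,1\}$ indicate that $w$ matches all marks. Let $V_\pi(w)$ count the positions holding a forbidden letter. Since $\pi$ is realized by some word, marked positions contribute nothing to $V_\pi(w)$ when $I_\pi(w)=1$. Define
$$F_x(z):=\sum_\pi I_\pi(\bar x)\,z^{V_\pi(\bar x)}.$$

**Lemma A.1.** *We have $F_x(0)=\mathbf 1_{\mathcal L}(x)$. For every $w$ and $|z|<1$,*
$$\sum_\pi I_\pi(w)|z|^{V_\pi(w)}\le C(1-|z|)^{-n-1}.\tag{2}$$

*Proof.* By induction on the length of a ranker, the results on $\bar x$ equal $\pi$ exactly when $I_\pi(\bar x)=1$ and $V_\pi(\bar x)=0$. This gives the first claim.

Suppose $I_\pi(w)=1$ and $V_\pi(w)\le v$. Given the results of the shorter rankers, each result is either $\bot$ or one of the first $v+1$ occurrences in $w$ of the sought letter, in the direction of search. So there are at most $(v+2)^n$ such patterns. Summing $(v+2)^n|z|^v$ over $v\ge0$ gives (2). □

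### A.3 Lossy Sensors: Part (b)

Overlapping windows are erased dependently. We first thin them to independence, in the spirit of Liggett et al. (1997). Define $\rho_1$ by $(1-\rho_1)^k=1-\rho$. For each $i\le t$, draw Bernoulli$(\rho_1)$ bits $\alpha_{i,0},\dots,\alpha_{i,k-1}$, conditioned on their disjunction being the indicator that position $i$ was retained. For $i>t$, draw them without conditioning. Unconditionally, all these bits are independent.

Keep window $j$ if $\alpha_{j+l,l}=1$ for all $0\le l<k$, and otherwise replace it by "?". Kept windows are fully observed, and different windows use different bits. The resulting word $\mathbf w$ therefore retains the letters of $\bar x$ independently with probability $q:=\rho_1^k$.

Let $|\pi|\le n$ be the number of marked positions, and put
$$\widehat{\mathbf F}(z):=\sum_\pi q^{-|\pi|}I_\pi(\mathbf w)\Big(\frac{z-(1-q)}q\Big)^{V_\pi(\mathbf w)}.$$
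Independence gives $\mathbb E\widehat{\mathbf F}(z)=F_x(z)$. By (2), $|\widehat{\mathbf F}(z)|\le C$ when $|z-(1-q)|\le q/2$.

Let $r=1-q/2$ and $a=(1-q)/r<1$. The map $\psi(\zeta)=r(\zeta+a)/(1+a\zeta)$ sends the unit disc onto $\{|z|<r\}$, with $\psi(0)=1-q$ and $\psi(-a)=0$. By (2) and Cauchy's estimate, $F_x(\psi(\zeta))=\sum_jc_j\zeta^j$ with $|c_j|\le C$. Hence
$$\mathbf 1_{\mathcal L}(x)=\sum_{j\ge0}c_j(-a)^j .$$

Choose a constant $\zeta_1\in(0,1)$ such that $|\psi(\zeta)-\psi(0)|\le q/2$ for $|\zeta|\le\zeta_1$. The $j$th Taylor coefficient $\widehat{\mathbf c}_j$ of $\widehat{\mathbf F}\circ\psi$ is real, has mean $c_j$, and satisfies $|\widehat{\mathbf c}_j|\le C\zeta_1^{-j}$. Take $g=\sum_{j<J}\widehat{\mathbf c}_j(-a)^j$ with $J=\lceil C\ln(1/\varepsilon)\rceil$. Its bias is at most $\varepsilon$, and $|g|\le\varepsilon^{-C}$. □

### A.4 Noisy Sensors: Part (c)

**Lemma A.2.** *Let $\lambda$ be a product of $t$ real signed measures on $\Sigma$, each of total mass one and $\ell_1$ norm at most $\kappa$. Let $V$ be a sum of $t$ terms with values in $\{0,1\}$, the $j$th depending only on $x_j,\dots,x_{j+k-1}$. There is a constant $\zeta_0>0$ such that, for complex $|\zeta|\le\zeta_0$,*
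$$\Big|\int e^{\zeta V}d\lambda\Big|\le\exp\big(Ct(|\operatorname{Re}\zeta|+|\zeta|^2)\big).$$

*Proof.* Group the coordinates into consecutive runs $\xi_0,\dots,\xi_m$ of length $k$, padding with dummy coordinates, where $m\le t$. Then $V=\sum_{j=1}^mv_j(\xi_{j-1},\xi_j)$ with $0\le v_j\le k$. Put $w_j=e^{\zeta v_j}-1$ and $\Phi_j=\int\prod_{i\le j}(1+w_i)\,d\lambda$, with $\Phi_0=\Phi_{-1}=1$.

Expand the product according to the length $r$ of the final run of factors $w_i$. That run and the factors with $i\le j-r-1$ involve disjoint coordinates, so
$$\Phi_j=\Phi_{j-1}+\sum_{r=1}^j\Phi_{j-r-1}\int w_j\cdots w_{j-r+1}\,d\lambda .$$
For $|\zeta|\le2\zeta_0$, the integral has modulus at most $\kappa^{k(r+1)}\eta^r$, where $\eta=e^{2k\zeta_0}-1$. Choose $\zeta_0$ so that $\kappa^k\sum_{r\ge1}(2\kappa^k\eta)^r\le1/2$. Then $|\Phi_j/\Phi_{j-1}-1|\le1/2$ by induction, since the earlier cases give $|\Phi_{j-r-1}|\le2^r|\Phi_{j-1}|$.

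Thus $\ln\Phi_m$ is analytic and bounded by $t$ on $|\zeta|\le2\zeta_0$. It vanishes at $0$, and its derivative there is real. Cauchy's estimates now give $\operatorname{Re}\ln\Phi_m\le Ct(|\operatorname{Re}\zeta|+|\zeta|^2)$ on $|\zeta|\le\zeta_0$. □

Define $\widehat F_y(z):=\sum_xF_x(z)\prod_jR(y_j,x_j)$, which is unbiased for $F_x(z)$. The factor $I_\pi(\bar x)$ fixes at most $nk$ coordinates of $x$. Replacing their measures by point masses extracts a factor of modulus at most $\kappa^{nk}$. Lemma A.2 therefore gives
$$|\widehat F_y(e^\zeta)|\le C(t+1)^n\exp\big(Ct(|\operatorname{Re}\zeta|+|\zeta|^2)\big),\qquad|\zeta|\le\zeta_0.\tag{3}$$

Consider the circle $z(\phi)=\frac14+\frac34e^{i\phi}$, $|\phi|\le\pi$. On it, $1-|z|^2=\frac38(1-\cos\phi)$. By (2) and (3), there is a constant $\theta_0>0$ such that, for $0<\theta\le\theta_0$,
$$|F_x(z(\phi))|\le C|\phi|^{-2n-2}\quad(\phi\ne0),\qquad|\widehat F_y(z(\phi))|\le C(t+1)^ne^{Ct\theta^2}\quad(|\phi|\le\theta).$$

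We continue from the arc $|\phi|\le\theta$ to $0$ by Carleman's classical method. Let $\omega$ be harmonic measure on the circle, seen from $0$. Its density with respect to $d\phi/2\pi$ lies in $[1/2,2]$. Let $H$ be the bounded outer function on the enclosed disc with boundary modulus $c\varepsilon|\phi|^{2n+2}$ off the arc and $\Lambda$ on it. Choose $\Lambda$ so that $\int\ln|H|\,d\omega=0$, and normalize $H(0)=1$. Since $\ln|\phi|$ is integrable, $\ln\Lambda\le C\ln(1/\varepsilon)/\theta$.

Now $\mathbf 1_{\mathcal L}(x)=\int F_xH\,d\omega$. For small $c$, the part of this integral off the arc is at most $\varepsilon$ in modulus. So $g(y)=\operatorname{Re}\int_{|\phi|\le\theta}\widehat F_yH\,d\omega$ satisfies (1), and
$$\ln\|g\|_\infty\le C\big(\ln t+t\theta^2+\ln(1/\varepsilon)/\theta\big).$$
Take $\theta=(\ln(1/\varepsilon)/t)^{1/3}$ if this is at most $\theta_0$. Otherwise $t\le C\ln(1/\varepsilon)$, and part (a) suffices. □

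### A.5 Aperiodic Specifications: Part (d)

Fix the last $t\bmod s$ letters. What remains is a language of blocks recognized by the aperiodic monoid $S\cup\{1\}$, so it is star-free. Every star-free language has a bounded-error quantum algorithm with $O(\sqrt t\ln^Ct)$ queries (Aaronson et al., 2019). The acceptance probability of a quantum algorithm is a polynomial of degree at most twice its number of queries (Beals et al., 2001). After majority voting, we obtain $p:\Sigma^t\to[0,1]$ with $|p-\mathbf 1_{\mathcal L}|\le\varepsilon$, which is a sum of functions of at most $d\le C\sqrt t(\ln t)^C\ln(1/\varepsilon)$ coordinates each.

The function $g=R^{\otimes t}p$ satisfies (1). Fix $y$, let $U$ be uniform on $\Sigma$, and let $\varphi(u)$ be the integral of $p$ against $\bigotimes_j\big((1-u)U+uR(y_j,\cdot)\big)$. Each factor has mass one, so $\varphi$ is a polynomial of degree at most $d$. For $|u|\le u_0:=1/(|\Sigma|(\kappa+1))$, the factors are probability measures, so $|\varphi(u)|\le1$. Chebyshev's growth bound gives $|g(y)|=|\varphi(1)|\le(2/u_0)^d$. □

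## B Proof of Proposition 3.4

Constants in this appendix may also depend on the parameters $\gamma$ and $r_0$.

### B.1 Planting with Matched Moments

The first lemma is a variant of the dual polynomial for OR of Špalek (2008).

**Lemma B.1.** *For $\gamma\in(0,1)$ and an integer $r_0\ge1$, there is an integer $A$ with the following property. For every $d\ge1$ there are laws $\nu_0,\nu_1$ on $\{0,\dots,Ad^2\}$ with equal moments up to order $d$, such that $\nu_0(0)\ge1-\gamma$ and $\nu_1$ is supported on $[r_0,\infty)$.*

*Proof.* Let $a=\lceil7/\gamma\rceil$ and $A=r_0a$. Take nodes $t_0=r_0$ and $t_j=Aj^2$ for $1\le j\le d$. Lagrange interpolation gives $p(0)=\sum_jl_jp(t_j)$ whenever $\deg p\le d$. Here $l_0>0$, and for $j\ge1$,
$$|l_j|=\frac1{aj^2-1}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac4{aj^2}.$$
The signed measure $\delta_0-\sum_jl_j\delta_{t_j}$ annihilates these polynomials. Its positive and negative parts thus have equal mass, which is at most $1+7/a\le1+\gamma$. Normalize them to obtain $\nu_0$ and $\nu_1$. □

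Call a pair of laws $(P,P')$ *$(\chi,\eta)$-close* if
$$P'-P=uP+\xi,\qquad\mathbb E_Pu=0,\quad\mathbb E_Pu^2\le\chi,\quad\|\xi\|_1\le\eta .$$
To *plant according to $\nu$* in $m$ slots, draw $j\sim\nu$ and choose $j$ slots uniformly. Then fill those slots from $P'$ and the others from $P$, independently.

**Lemma B.2.** *Let $(P,P')$ be $(\chi,\eta)$-close, and suppose*
$$\beta:=\min\{\sqrt m,\ 1/\eta,\ (m/\chi)^{1/3}\}\ge C .$$
*Then, for a suitable $d$ in Lemma B.1, planting according to $\nu_0$ and $\nu_1$ gives laws $M_0,M_1$ with $\|M_0-M_1\|_1\le e^{-c\beta}$.*

*Proof.* Let $K=Ad^2\le m$. Expanding $P'=P+uP+\xi$ in each planted slot gives
$$M_i=\sum_{I\cap J=\emptyset}\pi_i(|I|+|J|)\;(uP)^{\otimes I}\otimes\xi^{\otimes J}\otimes P^{\otimes(I\cup J)^c},\qquad\pi_i(r)=\mathbb E_{j\sim\nu_i}\frac{\binom jr}{\binom mr}.$$
We have $0\le\pi_i(r)\le(K/m)^r$, and $\pi_0(r)=\pi_1(r)$ for $r\le d$.

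Fix $J$. The functions $\prod_{l\in I}u(y_l)$ are orthogonal under the product of copies of $P$. So their sum over $|I|=r$ has $L^1$ norm at most $((m\chi)^r/r!)^{1/2}$. There are at most $m^{r'}/r'!$ sets $J$ of size $r'$. Therefore
$$\|M_0-M_1\|_1\le\sum_{r+r'>d}\frac{(\eta K)^{r'}}{r'!}\,\frac{(\chi K^2/m)^{r/2}}{\sqrt{r!}}\le2^{-d}\exp\Big(2\eta K+\frac{4\chi K^2}m\Big).$$
The last step inserts the factor $2^{r+r'-d-1}\ge1$ and uses the Cauchy–Schwarz bound $\sum_rx^{r/2}/\sqrt{r!}\le\sqrt2e^x$.

Take $d=\lfloor c\beta\rfloor$ with $c$ small. Then $K\le m$, and the argument of the exponential is at most $d/3$. The bound is at most $e^{-d/3}$. □

### B.2 From Gadgets to Systems

Suppose $S$ is aperiodic. Fix one block for each element of $S$, and denote it by that element. A *gadget* consists of an idempotent $f\in S$, an element $v\in fSf\setminus\{f\}$, and two laws on words of $L$ blocks:

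- a *background* law, under which the value is always $f$;
- a *planted* law, under which the value is $f$ or $v$, and is $v$ with probability at least $1/2$.

Let $P$ and $P'$ be the corresponding laws of the readings.

Put $z=v^{|S|}$. Then $z\ne f$, since otherwise $v=vf=v^{|S|+1}=z=f$. Because $h$ is syntactic, there are words $u,u'$ such that membership of $uwu'$ in $\mathcal L$ differs between $h(w)=f$ and $h(w)=z$. Let $T\equiv|uu'|\pmod s$. Between $u$ and $u'$, place $m=\lfloor(T-|uu'|)/(sL)\rfloor$ slots, padded with blocks $f$.

Choose $r_0$ so that $\mathbb P(\mathrm{Bin}(r_0,1/2)\ge|S|)\ge1-\gamma$. Planting according to $\nu_0$ gives the middle part the value $f$ with probability at least $1-\gamma$. Planting according to $\nu_1$ gives it the value $z$ with probability at least $1-\gamma$. By Lemma B.2, a gadget with $(\chi,\eta)$-close readings proves Proposition 3.4 with
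$$\beta(T)\asymp\min\Big\{\sqrt{T/L},\ \ 1/\eta,\ \ \big(T/(L\chi)\big)^{1/3}\Big\}.\tag{4}$$

All the words below can be generated from left to right while storing a bounded number of counters of size at most $T$. So the systems have $T^{O(1)}$ states.

### B.3 The Gadgets

**Case 1.** Choose $v\in eSe\setminus\{e\}$ and $f=e$. Use the single block $e$ as background and the single block $v$ as the planted word. For a noisy sensor, $\chi=O(1)$ and $\eta=0$. Then (4) gives $T^{1/3}$.

For Cases 2–4, let $a,b\in eSe$ be an obstruction, and put $f=ab$, which is idempotent. We need the fact that
$$xa^2y\ne f\qquad\text{for all }x,y\in eSe.\tag{5}$$
Suppose otherwise. Then $a=fa=x\,a\,(aya)$, so $a=x^ja(aya)^j$ for all $j$. Aperiodicity gives $xa=a$. Hence $a=a\,a\,(ya)$, so $a=a^ja(ya)^j$ for all $j$. Aperiodicity now gives $a^2=a$, a contradiction.

For $x\in eSe$, let the *zone* $[x]$ consist of $\ell$ blocks, all equal to $e$ except for one $x$ in a uniformly random place. Its value is $x$.

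**Case 2.** The background is $a[b]ab$, with value $f$. The planted word is $a[e]ab$, with value $v=aab$. We have $fvf=v$, and $v\ne f$ by (5).

Let $E(y)$ count the wholly erased blocks of the zone. If the block $b$ is one of these, the readings carry no trace of it. Hence $P(y)\ge P'(y)E(y)/\ell$. The variable $E$ is binomial with success probability $\sigma=(1-\rho)^s$. Let $P''$ be $P'$ conditioned on $E\ge\sigma\ell/2$. For large $\ell$, the Chernoff bound gives
$$P''\le(4/\sigma)P,\qquad\|P'-P''\|_1\le2e^{-\sigma\ell/8}.$$
Taking $u=P''/P-1$ shows that $(P,P')$ is $(4/\sigma,\,2e^{-\sigma\ell/8})$-close. With $\ell=\lceil(8/\sigma)\ln T\rceil$, (4) gives $(T/\ln T)^{1/3}$.

**Case 3.** Each law is an equal mixture of two random words:
$$\begin{aligned}\text{background:}&\quad f[a][e][b][e]f\quad\text{or}\quad f[e][a][e][b]f,\\ \text{planted:}&\quad f[a][a][b][b]f\quad\text{or}\quad f[e][e][e][e]f.\end{aligned}$$
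The first planted word has value $v=faabbf$, which differs from $f$ by (5). The other three have value $f$.

Let $U$ be the law of the readings of $f[e][e][e][e]f$. Relative to $U$, the likelihood ratio of a zone is an average of $\ell$ independent variables of mean one, bounded above and below by positive constants. Let $\Lambda_1$ be the product of the ratios for $[a]$ in zone 1 and $[b]$ in zone 3. Define $\Lambda_2$ likewise for zones 2 and 4. Under $U$ these are independent, have mean one and variance $O(1/\ell)$, and are bounded below by a positive constant. Now
$$P=\tfrac12(\Lambda_1+\Lambda_2)U,\qquad P'=\tfrac12(\Lambda_1\Lambda_2+1)U,\qquad P'-P=\tfrac12(\Lambda_1-1)(\Lambda_2-1)U.$$
Thus $\chi=O(\ell^{-2})$ and $\eta=0$. With $\ell=\lceil T^{1/5}\rceil$, (4) gives $T^{2/5}$.

The next two cases apply Lemma B.2 twice. This parallels the composition of dual polynomials for AND-OR (Bun & Thaler, 2013; Sherstov, 2013).

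**Case 4.** Apply Lemma B.2 with $\gamma=1/2$ and $r_0=1$, planting the block $b$ against the background $e$ in $\ell$ slots. This gives random words $\mathbf w_0,\mathbf w_1$ whose readings are within $\exp(-c\ell^{1/3})$ in $\ell_1$. Since $b^2=b$, the value of $\mathbf w_1$ is always $b$. The value of $\mathbf w_0$ is $e$ with probability at least $1/2$, and is otherwise $b$.

Use $a\mathbf w_1ab$ as background and $a\mathbf w_0ab$ as the planted word, with $v=aab$. Then $\chi=0$ and $\eta\le\exp(-c\ell^{1/3})$. With $\ell=\lceil C\ln^3T\rceil$ we have $\eta\le1/T$, and (4) gives $\sqrt T/\ln^{3/2}T$.

**Case 5.** By simulation, it suffices to treat lossy sensors. Inserting $\mathtt c$ never affects membership in $\mathcal L_\#$, so we may pad each letter to a block.

Apply Lemma B.2, with $\gamma=1/2$ and $r_0=1$, to the pair from Case 2, with $\mathtt a,\mathtt b,\mathtt c$ in place of $a,b,e$. Use zones of length $\lceil(8/\sigma)\ln n\rceil$ and $n$ blocks in total. This gives random words $\mathbf w_0,\mathbf w_1$ whose readings are within $\eta=\exp(-c(n/\ln n)^{1/3})$. The word $\mathbf w_1$ always has a factor in $\mathtt{ac}^*\mathtt a$. The word $\mathbf w_0$ has none with probability at least $1/2$.

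Use $\#\mathbf w_1\#\mathtt{aa}$ as background and $\#\mathbf w_0\#\mathtt{aa}$ as the planted word. This is a gadget with $\chi=0$, in which $f=h(\#\mathtt{aa})$ and $v$ is the zero element $h(\#\#)$. With $n=\lceil\ln^4T\rceil$ we have $\eta\le1/T$ for large $T$, and (4) gives $\sqrt T/\ln^2T$.

### B.4 Groups

**Case 6.** Again it suffices to treat lossy sensors. Take distinct elements $f,z$ of a group in $S$, and words $u,u'$ that separate them. Between $u$ and $u'$, place $m=(T-|uu'|)/s$ uniformly random group elements, conditioned to have product $f$ in one system and $z$ in the other. These can be generated by storing the time and the running product.

In both systems, any $m-1$ of the elements are independent and uniform. So the readings have the same conditional law given any erasure pattern that wholly erases one of the $m$ blocks. Their $\ell_1$ distance is at most $2(1-(1-\rho)^s)^m$, which is at most $e^{-cT}$ for large $T$. □

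## C Mixing Systems

### C.1 Approximate Rank

Let $G$ be the column-stochastic kernel of the product of the system and the DFA. Then $p_t=\varphi^\top G^t\mu$, where $\mu$ is a probability vector and $\|\varphi\|_\infty\le1$. Operator norms below are from $\ell_1$ to $\ell_1$.

**Lemma C.1.** *Under Assumption 2.4, for every $\ell\ge1$ there is a matrix $\widetilde G$ of rank at most $D$ with $\|G^\ell-\widetilde G\|\le Ce^{-c\ell/\tau}$. The constants depend only on $D$.*

*Proof.* Put $\tau'=\tau\lceil\log_2(2D)\rceil$, and let $\mu_0,\dots,\mu_D$ be any columns of $G^{\tau'}$. Their marginals on $\mathcal Q$ are pairwise within $1/(2D)$ in total variation. So the pointwise minimum $\underline\mu$ of these marginals has mass at least $1/2$.

For each $q$ and $i$, some DFA state $r$ has $\mu_i(q,r)\ge\underline\mu(q)/D$. For each $q$, two of the $D+1$ indices share this state. Summing over $q$ and averaging over pairs, some two of the $\mu_i$ dominate a common nonnegative measure $\omega$ of mass $\gamma:=1/(D^2(D+1))$.

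Let $\mathrm{Alt}$ be the antisymmetrizing projection on tensors of order $D+1$. It has norm at most one. It annihilates the part of $\mu_0\otimes\cdots\otimes\mu_D$ that has $\omega$ in both of those slots. The remainder is nonnegative with mass $1-\gamma^2$. Since the columns were arbitrary, $\|\mathrm{Alt}\,(G^{\tau'})^{\otimes(D+1)}\|\le1-\gamma^2$. The projection commutes with $G^{\otimes(D+1)}$, so
$$\|\mathrm{Alt}\,(G^\ell)^{\otimes(D+1)}\|\le(1-\gamma^2)^{\lfloor\ell/\tau'\rfloor}.$$

We finish with the maximal-volume argument of Goreinov & Tyrtyshnikov (2001). Let $v_j$ be the maximum of $|\det(\Phi G^\ell\Psi)|$, where $\Phi$ has $j$ rows in the unit ball of $\ell_\infty$ and $\Psi$ has $j$ columns in the unit ball of $\ell_1$. Put $v_0=1$. The last display gives
$$v_{D+1}\le(D+1)!\,(1-\gamma^2)^{\lfloor\ell/\tau'\rfloor}=:\eta^{D+1}.$$
So there is a least $j\le D$ with $v_{j+1}\le\eta v_j$, and for it $v_j>0$. For maximizers $\Phi,\Psi$ of order $j$, set
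$$\widetilde G=G^\ell\Psi(\Phi G^\ell\Psi)^{-1}\Phi G^\ell,$$
with $\widetilde G=0$ if $j=0$. By the Schur determinant formula, $|a^\top(G^\ell-\widetilde G)b|\le v_{j+1}/v_j\le\eta$ whenever $\|a\|_\infty\le1$ and $\|b\|_1\le1$. □

### C.2 Proof of Proposition 3.5

Choose $3\le\ell\le C\tau\ln(T/\Delta)$ so that the error in Lemma C.1 is at most $\eta:=\varepsilon/(2T)$. Write $T=r+J\ell$ with $0\le r<\ell$. If $J\le2D$, take $\mathcal T=\{T\}$, and there is nothing to prove. Otherwise take $\mathcal T=\{r+j\ell:1\le j\le2D\}$.

Put $a_j=\varphi^\top\widetilde G^jG^r\mu$. For $j\le T$,
$$|p_{r+j\ell}-a_j|\le(1+\eta)^j-1\le\varepsilon .$$
The sequence $(a_j)_{j\ge1}$ satisfies a linear recurrence of order at most $D$, with characteristic roots of modulus at most $1+\eta$. Define $a'_j$ in the same way for the second system, and let $b_j=a_j-a_j'$. Then $(b_j)_{j\ge1}$ is annihilated by a polynomial $\prod_{i=1}^{2D}(z-z_i)$ in the shift, with $|z_i|\le1+\eta$. Also $|b_j|\le4\varepsilon$ for $j\le2D$.

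As in Turán's power sum method, reduce $z^{J-1}$ modulo this polynomial by Newton interpolation. The divided difference of order $i$ has modulus at most $\binom{J-1}i(1+\eta)^J\le eT^i$. The coefficients of $\prod_{l\le i}(z-z_l)$ have absolute sum at most $3^i$. Hence
$$|b_J|\le4\varepsilon\,e\sum_{i<2D}(3T)^i\le4\varepsilon(3T)^{2D}.$$
It follows that $|p_T-p'_T|\le2\varepsilon+\Delta/2<\Delta$. □

### C.3 Proof of Theorem 3.2(b)

By simulation, it suffices to treat lossy sensors. Put $\ell=\lfloor(\tau/4)\ln(T/\tau)\rfloor$.

Divide time into epochs, the first starting at time 1. Each step is the last of its epoch independently with probability $1/\tau$. Call an epoch *long* if it has more than $\ell$ steps. Each epoch is independently *active* with probability $1/10$. Inactive epochs emit zeros. Active epochs emit uniform bits, except that the last bit fixes the parity of the epoch. In system 0 this parity is always even. In system 1 it is odd exactly when the epoch is long.

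The hidden state records the activity, the age capped at $\ell+1$, the running parity, the current bit and the end flag. Two copies that share their end flags can be coupled to agree from the step after the first shared flag. Since $(1-1/\tau)^{\tau-1}\le1/2$, both systems satisfy Assumption 2.4.

In system 0, the word has even parity unless the epoch containing $T$ is active. So $p_T\ge0.9$.

In system 1, let $\mathbf K$ count the long epochs completed by time $T$. Conditioning on the epoch boundaries gives $|2p_T-1|\le\mathbb E\,0.8^{\mathbf K}$. An epoch is long with probability $(1-1/\tau)^\ell\ge4^{-\ell/\tau}\ge(T/\tau)^{-1/2}$. By Chebyshev's inequality, the first $\lfloor T/(2\tau)\rfloor$ epochs end by time $T$ with probability $1-O(\tau/T)$. Hence $\mathbf K\to\infty$ in probability as $T/\tau\to\infty$, uniformly in $\tau$. So $p_T\le0.6$ when $T\ge C\tau$, and a certificate must distinguish the two systems.

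Condition on the boundaries, the activities and the erasure pattern. The readings then have the same law in both systems, unless some completed long epoch contains no erasure. This event has probability at most $T\rho^\ell$. Therefore
$$N\ge\frac{\rho^{-\ell}}{2T}\ge\frac{(T/\tau)^{c\tau}}{2T}.\qquad\square$$
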